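# Exact asymptotics of the partial likelihood estimator in βARFIMA models with logit link

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the partial maximum likelihood estimator in the βARFIMA$(p,d,q)$ model with logit link, exogenous covariates and zero initial values. The existing theory asserts $\sqrt n$-normality under conditions on the sample paths that this model violates. We remove those conditions and analyse the global maximizer over a compact set. At every identifiable nonzero value of $(d,\phi,\theta)$, the error in these parameters is eventually bounded by the reciprocal of a tower of exponentials of height linear in $n$. Suppose also that the moving average part is invertible, the covariates satisfy mild design conditions, and the parameter avoids two algebraic hypersurfaces. Then the randomly normalized error has a Gumbel limit along a line, and the likelihood ratio statistic for $d$ has an explicit limit that is not chi-square. The estimators of the remaining parameters are then strongly consistent and asymptotically normal, unless $d=0$ and $\phi_1+\theta_1>0$. In that case the intercept and the precision cannot be estimated consistently.

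**MSC subject classification:** 62M10 · 62F12 · 62J12.

## 1 Introduction

This paper concerns likelihood inference for time series with values in $(0,1)$. The βARMA model of Rocha and Cribari-Neto (2009) combines beta regression (Ferrari and Cribari-Neto, 2004) with the dynamics of Benjamin et al. (2003). Pumi et al. (2019) added a fractional filter and obtained the βARFIMA$(p,d,q)$ model. In it,
$$y_t\mid\mathscr F_{t-1}\sim \mathrm{Beta}\big(\nu\mu_t,\nu(1-\mu_t)\big),\tag{1}$$
and, for a link $g$, the variables $z_t=g(y_t)$, $\eta_t=g(\mu_t)$ and $r_t=z_t-\eta_t$ satisfy
$$\eta_t=\alpha+x_{t-1}'\beta+\sum_{j=1}^p\phi_j(z_{t-j}-x_{t-j-1}'\beta)+\sum_{k\ge1}c_kr_{t-k}.\tag{2}$$
Here $x_t\in\mathbb R^l$ are covariates, $\sum_{k\ge0} c_ku^k=(1-u)^{-d}\theta(u)$ and $\theta(u)=1+\sum_{j=1}^q\theta_ju^j$. We also put $\phi(u)=1-\sum_{j=1}^p\phi_ju^j$.

Theorem 4.1 of Pumi et al. (2019) states that a local partial maximum likelihood estimator (PMLE) is weakly consistent and $\sqrt n$-normal with nonsingular covariance. Following Fokianos and Kedem (1998, 2004), it makes two assumptions about a vector that contains the past errors $r_t$. Their Assumption C confines it to a compact set, and their Assumption D requires its empirical law to converge. The first cannot hold, because $r_t$ has conditional support $\mathbb R$. For the logit link, which is used in their simulations and application, Proposition 2.1 below shows that the second also fails whenever the dynamics are nontrivial.

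Later work has left this gap open. Pumi et al. (2021) list stationarity of βARFIMA models as an open problem, and Prass et al. (2022) note the lack of a general PMLE theory outside canonical exponential families. Limit theorems are available for different, stationary recursions. Zheng et al. (2015) make the errors martingale differences, while Gorgi and Koopman (2023), Debaly and Zotsa-Ngoufack (2026) and Barreto-Souza (2026) use other forms of feedback. We know of no limit theorem for (1)–(2) whose hypotheses have been verified.

We give such a theorem for the logit link. Its hypotheses involve only the parameter and the covariates, it concerns the global maximizer on a compact set, and its consistency statements are almost sure. The rates and limit laws differ from those previously asserted. Generically, the parameters $(d,\phi,\theta)$ are determined by the last $p+q+1$ terms of the likelihood, while the other terms form a regression with Gumbel errors for $(\alpha,\beta,\log\nu)$.

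## 2 The model

Throughout, $g$ is the logit. We set $r_t=0$ and $z_t-x_{t-1}'\beta=0$ for $t\le0$, so (2) is a finite sum and is not truncated. The covariates are exogenous: their law does not depend on the parameter, and $\mathscr F_t$ is generated by the whole sequence $x_0,x_1,\dots$ and by $y_1,\dots,y_t$. We assume that $x_t$ grows at most polynomially, almost surely.

Write $K=p+q+1$ and
$$\gamma=(\xi,\omega),\qquad \xi=(d,\phi_1,\dots,\phi_p,\theta_1,\dots,\theta_q)'\in\mathbb R^K,\qquad \omega=(\alpha,\beta',\log\nu)'.$$
The true value is $\gamma_0$, and functions written without an argument are evaluated there. Define
$$A(u;\xi)=\frac{(1-u)^d\phi(u)}{\theta(u)}=1-\sum_{k\ge1}a_k(\xi)u^k,\qquad \frac{(1-u)^{d-1}}{\theta(u)}=\sum_{t\ge1}b_t(\xi)u^{t-1}.$$
In particular $a_1(\xi)=d+\phi_1+\theta_1$, with absent coefficients read as zero. Solving (2) for $r_t$ gives
$$\eta_t(\gamma)=\sum_{k=1}^{t-1}a_k(\xi)z_{t-k}+\alpha b_t(\xi)+\beta'w_t(\xi),\qquad w_t(\xi)=x_{t-1}-\sum_{k=1}^{t-1}a_k(\xi)x_{t-1-k}.\tag{3}$$
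The $a_k$ and $b_k$ are polynomials in $\xi$. By Cauchy's estimates, they and their gradients are $O(C^k)$ on bounded sets. Here and below $C$ and $c$ are positive constants that may change.

Let $\exp_k$ be the $k$-fold iterated exponential and $\mathrm{tow}(k)=\exp_k(1)$. Along a fixed sample path, we call a sequence *moderate* if it is $O(\exp_k(n))$ for some $k$. We call it *negligible*, written $\mathrm{negl}$, if it is $O(1/\exp_k(n))$ for every $k$. These bounds are uniform in any further index or parameter. Sums, products and exponentials of moderate sequences are moderate, and a moderate multiple of a negligible sequence is negligible. For fixed $c>0$ and $N$, the sequence $1/\mathrm{tow}(\lfloor cn\rfloor-N)$ is negligible.

Put $\lambda=\nu/(1+e^{\eta\operatorname{sign}z})$. By a change of variables in (1), the conditional density of $z_t$ is
$$f(z;\eta,\nu)=\frac{e^{-\lambda|z|}(1+e^{-|z|})^{-\nu}}{B(\lambda,\nu-\lambda)}=\lambda e^{-\lambda|z|+\rho},\tag{4}$$
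where
$$\rho=\log\Big(1-\frac\lambda\nu\Big)+\log\frac{\Gamma(1+\nu)}{\Gamma(1+\lambda)\Gamma(1+\nu-\lambda)}-\nu\log(1+e^{-|z|}).$$
For $\nu$ in a compact subset of $(0,\infty)$, the middle term is $O(\lambda)$. Hence
$$\rho\le C,\qquad |\rho|\le C(\lambda+e^{-|z|})\ \text{ if }\lambda\le\nu/2,\qquad f\le C\lambda(\nu-\lambda)\le Ce^{-|\eta|}.\tag{5}$$

Let $s_t=\operatorname{sign}z_t$ and $M_t=\max_{j\le t}|z_j|$. We call $\tau$ a *jump* if $|z_\tau|=M_\tau\ge M_{\tau-1}^4$.

**Proposition 2.1.** *Suppose $A(\cdot;\xi_0)\not\equiv1$, and let $m$ be the least $k$ with $a_k\ne0$. There are standard exponential variables $E_t$, each $\mathscr F_t$-measurable and independent of $\mathscr F_{t-1}$, such that the following hold almost surely.*

*(a) For some finite random $N$ and all large $t$, we have $|z_t|\ge|\eta_t|\ge\mathrm{tow}(\lfloor t/m\rfloor-N)$, $s_t=\operatorname{sign}\eta_t$, $t^{-2}\le E_t\le2\log t$, and*
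$$\log|z_t|=|\eta_t|-\log\nu_0+\log E_t+\mathrm{negl}.\tag{6}$$

*(b) Any $m$ consecutive sufficiently large integers include a jump.*

*(c) If $m=1$ and $\varepsilon=\operatorname{sign}a_1$, there is a random sign $S$ with $s_t=S\varepsilon^t$ for all large $t$.*

*Proof.* By (3), $\eta_{t+m}-a_mz_t$ is $\mathscr F_{t-1}$-measurable. So (5) gives
$$P(|\eta_{t+m}|\le x\mid\mathscr F_{t-1})\le C_0\,x\,e^{-|\eta_t|}.\tag{7}$$
Also, for each $L$ there is $c_L>0$ with $P(|\eta_{t+m}|\ge L\mid\mathscr F_{t-1})\ge c_L$. For large $|\eta_t|$ this follows from (7). For bounded $\eta_t$ it holds because $f$ is bounded below on compact sets and $z_t$ need only avoid an interval of fixed length.

Let $G_t=\{|\eta_{t+m}|\ge e^{|\eta_t|/2}\}\in\mathscr F_t$. By (7), $P(G_t^c\mid\mathscr F_{t-1})\le C_0e^{-|\eta_t|/2}$. Choose $L\ge3$ with $C_0\sum_{j\ge0}e^{-(L+j)/2}\le1/2$, fix $t$, and put $t_j=t+jm$. The event
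$$\{|\eta_{t_1}|\ge L\}\cap G_{t_1}\cap\dots\cap G_{t_{j-1}}$$
lies in $\mathscr F_{t_j-1}$ and forces $|\eta_{t_j}|\ge L+j-1$. Summing over the first failure, all these events occur together with probability at least $c_L/2$ given $\mathscr F_{t-1}$.

Now fix a residue class modulo $m$. Consider the event that, along this class, $|\eta_t|\to\infty$ and $G_t$ occurs for all large $t$. Its probability given $\mathscr F_{t-1}$ is at least $c_L/2$ for every $t$ in the class, so it is almost sure by Lévy's zero–one law. Thus eventually $|\eta_{t+m}|/4\ge\exp(|\eta_t|/4)$, which gives the tower bound for $|\eta_t|$.

Let $\sigma_t=\operatorname{sign}\eta_t$, with $\operatorname{sign}0=1$, and let $\bar F_t$ be the conditional survival function of $\sigma_tz_t$. Then $E_t=-\log\bar F_t(\sigma_tz_t)$ has the stated distribution, and its bounds follow from the Borel–Cantelli lemma. Put $\lambda_t^0=\nu_0/(1+e^{|\eta_t|})$. Integrating (4) with the help of (5) gives, uniformly in $x\ge0$,
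$$\bar F_t(x)=e^{-\lambda_t^0x}\big(1+O(\lambda^0_t)\big).$$
Since $\lambda_t^0$ is negligible and $E_t\ge t^{-2}$, eventually $\sigma_tz_t>0$ and $\lambda_t^0|z_t|=E_t+O(\lambda_t^0)$. This proves (a).

For large $t$, (6) and $G_t$ give $\log|z_{t+m}|\ge\frac12e^{|\eta_t|/2}\ge|z_t|^{1/3}$. Hence eventually $M_{t+m}\ge\exp(M_t^{1/3})$. If none of $t+1,\dots,t+m$ were a jump, we would have $M_{t+m}\le M_t^{4^m}$. This proves (b).

If $m=1$, every large $t$ is a jump, and (3) gives $|\eta_{t+1}-a_1z_t|\le M_{t-1}^2\le|z_t|^{1/2}$. So eventually $s_{t+1}=\varepsilon s_t$. ∎

## 3 Parameter estimation

Let $\Omega=\Xi\times\Theta$ be a compact set of values of $(\xi,\omega)$. The PMLE $\widehat\gamma=(\widehat\xi,\widehat\omega)$ is any measurable maximizer over $\Omega$ of the partial log-likelihood $\ell(\gamma)$ of $y_1,\dots,y_n$. Put
$$h(x)=e^x-1-x,\qquad \lambda_t(\gamma)=\frac{\nu}{1+e^{s_t\eta_t(\gamma)}},\qquad X_t(\gamma)=\log\big(\lambda_t(\gamma)|z_t|\big),$$
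and let $\rho_t(\gamma)$ be the corresponding value of $\rho$. By (4), up to a term free of $\gamma$, $-\ell(\gamma)$ equals
$$Q_n(\gamma)=\sum_{t=1}^nD_t(\gamma),\qquad D_t(\gamma)=h(X_t(\gamma))-\rho_t(\gamma).\tag{8}$$
We shall use the elementary bounds $h\ge0$, $|x|\le h(x)+1$, and $|h(x+y)-h(x)|\le C|y|(1+h(x))$ for $|y|\le1$.

**Lemma 3.1.** *Suppose $A(\cdot;\xi_0)\not\equiv1$. Almost surely, the following hold for parameters in $\Omega$ that may depend on $n$.*

*(a) For $n/2\le t\le n$, $X_t(\gamma)$ is moderate if and only if $\eta_t(\gamma)-\eta_t$ is moderate. In that case*
$$X_t(\gamma)=\log E_t+\log\frac\nu{\nu_0}-s_t\big(\eta_t(\gamma)-\eta_t\big)+\mathrm{negl},\qquad D_t(\gamma)=h(X_t(\gamma))+\mathrm{negl}.\tag{9}$$

*(b) If $k\le n$ and $\eta_t(\xi,\omega)-\eta_t(\xi_0,\omega)$ is negligible for $t\le k$, then $Q_k(\xi,\omega)=Q_k(\xi_0,\omega)+\mathrm{negl}$.*

*Proof.* (a) By Proposition 2.1(a), either condition makes $\lambda_t(\gamma)$ negligible. Then $\log\lambda_t(\gamma)=\log\nu-s_t\eta_t(\gamma)+\mathrm{negl}$, so (9) follows from (5) and (6). The equivalence follows from (9).

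(b) With $\psi$ the digamma function,
$$\Big|\frac{\partial\log f}{\partial\eta}\Big|=\nu\mu(1-\mu)\,\big|z-\psi(\nu\mu)+\psi(\nu(1-\mu))\big|\le C(1+\lambda|z|).$$
By (3) and (a), $\max_{t\le n}\lambda_t(\xi_0,\omega)|z_t|$ is moderate. Shifting $\eta$ by at most 1 changes $\lambda$ by a factor of at most $e$. The mean value theorem gives the claim. ∎

## 4 Asymptotic theory and hypothesis testing

Several features of the results below have precedents in other models. Random norming and non-Gaussian limits occur in explosive linear autoregressions (Anderson, 1959). In explosive GARCH models some estimators remain asymptotically normal while that of the intercept is inconsistent (Jensen and Rahbek, 2004; Francq and Zakoïan, 2012). The rate $n^{1/2-d}$ for a level under fractional filtering is classical (Adenstedt, 1974). Our treatment of $\omega$ uses the convexity method described by Hjort and Pollard (1993).

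Suppose $a_1\ne0$. We call $\gamma_0$ *exceptional* if $d_0=0$ and $a_1>0$, and *regular* otherwise. In the regular case put
$$v_t=(\varepsilon^tb_t,\ \varepsilon^tw_t',\ 1)',\qquad \delta(\omega)=\Big(-S(\alpha-\alpha_0),\ -S(\beta-\beta_0)',\ \log\frac\nu{\nu_0}\Big)'.$$
In the exceptional case put
$$v_t=(w_t',\ 1)',\qquad \delta(\omega)=\Big(-S(\beta-\beta_0)',\ \log\frac\nu{\nu_0}-\frac{S(\alpha-\alpha_0)}{\theta_0(1)}\Big)'.$$
In both cases let $V_n=\sum_{t\le n}v_tv_t'$ and $\kappa_n^2=\max_{t\le n}v_t'V_n^{-1}v_t$.

### Assumptions

**(A1)** $\Xi\subset(-\frac12,\frac12)\times\mathbb R^{p+q}$ is compact, $\Theta\subset\mathbb R^{l+2}$ is compact and convex, and $\gamma_0$ is interior to $\Omega$.

**(A2)** $\xi_0\ne0$, the true polynomials $\phi_0$ and $\theta_0$ are coprime, and $\deg\phi_0=p$ or $\deg\theta_0=q$.

**(A3)** $a_1\neq0$, and $\theta_0$ has no zeros in the closed unit disk. Almost surely, $V_n$ is eventually invertible and $\kappa_n^2\log n\to0$. In the exceptional case, also $x_t=o(t)$ almost surely.

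Assumption (A2) is the usual identifiability condition together with the exclusion of static regression. It implies $A(\cdot;\xi_0)\not\equiv1$. The condition on $\kappa_n$ is a leverage condition that does not involve the responses. It is automatic when there are no covariates (Corollary 4.1). The zeros of $\phi_0$ may lie inside or on the unit circle.

Let
$$I=\int_0^1u^{p+q}\phi_0(1/u)\,\theta_0(1/u)\,du.$$
Let $\zeta\in\mathbb R^K$ be the vector with first coordinate 1 along which the derivatives of $a_1,\dots,a_{K-1}$ vanish at $\xi_0$. Lemma 4.1 shows that it exists and is unique. For example, if $p=1$ and $q=0$, then $\zeta=(1,-1)'$ and $I=\frac12-\phi_1$.

**Theorem 4.1.** *Consider the logit model of Section 2 under (A1) and (A2).*

*(i) Almost surely, for some finite random $N$ and all large $n$,*
$$|\widehat\xi-\xi_0|\le\frac1{\mathrm{tow}(\lfloor n/m\rfloor-N)}.$$

*(ii) If (A3) also holds, then $\delta(\widehat\omega)\to0$ almost surely and*
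$$V_n^{1/2}\delta(\widehat\omega)\xrightarrow{d}\mathcal N(0,\mathrm{Id}),$$
*asymptotically independently of $S$. In particular, $\widehat\gamma\to\gamma_0$ almost surely in the regular case.*

*(iii) If (A3) holds and $I\ne0$, then almost surely*
$$|z_{n-2K+1}|\,(\widehat\xi-\xi_0)=\frac{\varepsilon^K\log E_{n-K+1}}{I}\,\zeta+o(1).$$
*Thus the left side converges in law to $-\varepsilon^KI^{-1}\zeta$ times a standard Gumbel variable, jointly with (ii), and the two limits are independent.*

The proof uses three lemmas, all under (A1) and (A2). Write $\Delta_j=a_j(\xi)-a_j(\xi_0)$.

**Lemma 4.1.** *(a) There are $J\ge K$ and $c>0$ such that $\max_{j\le J}|\Delta_j|\ge c|\xi-\xi_0|$ on $\Xi$.*

*(b) The functions $a_1,\dots,a_{K-1}$ are local coordinates at $\xi_0$ on the hyperplane $d=d_0$. The derivative of $a_K$ along $\zeta$ is $I$. Hence $a_1,\dots,a_K$ are local coordinates on $\Xi$ if $I\ne0$.*

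*Proof.* Denote by a dot the derivative at $\xi_0$ in a direction $\dot\xi$. Then
$$\phi_0\theta_0\,\dot A/A=\dot d\,\phi_0\theta_0\log(1-u)+P,\qquad P=\dot\phi\,\theta_0-\phi_0\dot\theta.\tag{10}$$
The polynomial $P$ has degree at most $K-1$. If $P=0$, then (A2) forces $(\dot\phi,\dot\theta)$ to be a constant multiple of $(\phi_0,\theta_0)$. The constant is zero because $\dot\phi(0)=0$.

If $\dot d=0$ and $\dot a_1=\dots=\dot a_{K-1}=0$, then $P=O(u^K)$, so $P=0$ and $\dot\xi=0$. This proves the first claim in (b), and with it the existence and uniqueness of $\zeta$. For $\dot\xi=\zeta$, write $\phi_0\theta_0=\sum_j\pi_ju^j$ and compare coefficients of $u^K$ in (10). This gives $\dot a_K=\sum_{j<K}\pi_j/(K-j)=I$.

Since $\log(1-u)$ is not rational, (10) shows that $\dot A=0$ only if $\dot\xi=0$. So $(a_1,\dots,a_J)$ has injective derivative for some $J$, which proves (a) near $\xi_0$.

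If $A(\cdot;\xi)=A(\cdot;\xi_0)$ with $\xi\in\Xi$, then $(1-u)^{d-d_0}$ is rational. Hence $d=d_0$, and (A2) gives $\xi=\xi_0$. The open sets $\{\Delta_j\ne0\}$ therefore cover the part of $\Xi$ outside a neighbourhood of $\xi_0$. Taking a finite subcover proves (a). ∎

**Lemma 4.2.** *Almost surely the following holds. Let $\gamma=\gamma_n\in\Omega$ be such that $Q_n(\gamma)$ is bounded above by a moderate sequence. Then $X_t(\gamma)$ is moderate for $t\le n$. Moreover, let $\tau_1,\dots,\tau_J$ be jumps with $\tau_1\le n-1$, $\tau_{j+1}\le\tau_j-2$ and $n-\tau_J$ bounded. Then, for large $n$,*
$$|\Delta_j|\le M_{\tau_j}^{-1/2}\quad(j\le J),\qquad |\xi-\xi_0|\le CM_{\tau_J}^{-1/2}.$$

*Proof.* By (5) and (8), $\sum_th(X_t(\gamma))\le Q_n(\gamma)+Cn$, so $X_t(\gamma)$ is moderate. By Lemma 3.1(a) and (3), $\sum_{i<t}\Delta_iz_{t-i}$ is moderate for $n/2\le t\le n$.

We argue by induction on $j$, taking $t=\tau_j+j\le n$. For $i<j$ we have $t-i\le\tau_i-1$, so
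$$|\Delta_iz_{t-i}|\le M_{\tau_i}^{-1/2}M_{\tau_i-1}\le1.$$
The terms with $i>j$ add up to at most a moderate multiple of $M_{\tau_j-1}$. Since $M_{\tau_j-1}$ eventually exceeds any moderate sequence,
$$|\Delta_j|M_{\tau_j}\le M_{\tau_j-1}^2\le M_{\tau_j}^{1/2}.$$
The bound on $\xi-\xi_0$ follows from Lemma 4.1(a). ∎

By (9), $Q_n(\gamma_0)$ is moderate. Lemma 4.2 therefore applies to a minimizer of $Q_n$ over any subset of $\Omega$ containing $\gamma_0$.

**Lemma 4.3.** *Suppose $a_1\ne0$. Let either $\Xi'=\Xi\cap\{d=d_0\}$ and $k=K-1$, or $I\ne0$, $\Xi'=\Xi$ and $k=K$. Let $\gamma^\dagger$ minimize $Q_n$ over $\Xi'\times\Theta$. Then, almost surely, $X_t(\gamma^\dagger)$ is negligible for $n-k<t\le n$, and*
$$Q_n(\gamma^\dagger)=Q_{n-k}(\xi_0,\omega^\dagger)+\mathrm{negl}=\min_{\omega\in\Theta}Q_{n-k}(\xi_0,\omega)+\mathrm{negl}.$$

*Proof.* The case $k=0$ is trivial. Otherwise use the coordinates of Lemma 4.1(b) to define a box in $\Xi'$ around $\xi_0$,
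$$\mathcal B_n=\{|\Delta_j|\le M_{n-2j+1}^{-1/2},\ j\le k\}.$$
All large integers are jumps. Lemma 4.2 with $\tau_j=n-2j+1$ thus gives $\xi^\dagger\in\mathcal B_n$ eventually. On $\mathcal B_n$ we have $|\xi-\xi_0|\le CM_{n-2k+1}^{-1/2}$. Consequently $|\xi-\xi_0|M_{n-2k}$ and $|\Delta_i|M_{n-2i}$, $i\le k$, are negligible there.

Let $t\le n-k$. Then $t-i\le n-2i$ for $i\le k$, and $t-i\le n-2k$ for $i>k$. By (3) and Lemma 3.1(b),
$$Q_{n-k}(\xi,\omega)=Q_{n-k}(\xi_0,\omega)+\mathrm{negl}\quad\text{on }\mathcal B_n\times\Theta.\tag{11}$$

Next let $t=n-j+1$ with $j\le k$. Then $t-i\le n-2i$ for $i<j$, and $t-i\le n-2j$ for $i>j$. So on $\mathcal B_n\times\Theta$, for a moderate sequence $C_n$,
$$\eta_t(\xi,\omega)-\eta_t(\xi_0,\omega)=\Delta_jz_{n-2j+1}+O\big(C_n|\xi-\xi_0|M_{n-2j}\big)+\mathrm{negl}.\tag{12}$$

Fix $\omega$. The equation $X_t(\xi,\omega)=0$ says that $\eta_t(\xi,\omega)=\eta_t^*$, where $\eta_t^*=s_t\log(\nu|z_t|-1)$. By (6), $\eta_t^*-\eta_t(\xi_0,\omega)$ is moderate. Hence
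$$\eta_t(\xi,\omega)-\eta_t^*=\Delta_jz_{n-2j+1}+o\big(M_{n-2j+1}^{1/2}\big),$$
and this has opposite signs on the two faces $\Delta_j=\pm M_{n-2j+1}^{-1/2}$.

The Poincaré–Miranda theorem (Kulpa, 1997) states that a continuous map from a box in $\mathbb R^k$ to $\mathbb R^k$ has a zero if each component has opposite signs on the corresponding pair of faces. So there is $\xi^*\in\mathcal B_n$ with $X_t(\xi^*,\omega)=0$ for all $n-k<t\le n$. By (9) and (11), $Q_n(\xi^*,\omega)=Q_{n-k}(\xi_0,\omega)+\mathrm{negl}$. Therefore
$$Q_n(\gamma^\dagger)\le\min_\omega Q_{n-k}(\xi_0,\omega)+\mathrm{negl}.$$
The same two formulas give
$$Q_n(\gamma^\dagger)=Q_{n-k}(\xi_0,\omega^\dagger)+\sum_{t=n-k+1}^nh(X_t(\gamma^\dagger))+\mathrm{negl}.$$
Since $h(x)\ge c\min(x^2,1)$, all the claims follow. ∎

*Proof of Theorem 4.1.* **(i)** By Proposition 2.1(b), the jumps in Lemma 4.2 can be chosen with $\tau_J\ge n-(m+1)J$. Combine that lemma with the tower bound of Proposition 2.1(a), enlarging $N$.

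**(ii)** *Step 1: reduction to a regression.* Take $\tau_j=n-2j+1$ and $H=2J-1$, so that $|\widehat\xi-\xi_0|\le CM_{n-H}^{-1/2}$. For $t\le n-H$, (3) bounds $|\eta_t(\widehat\xi,\omega)-\eta_t(\xi_0,\omega)|$ by a moderate multiple of $M_{n-H-1}M_{n-H}^{-1/2}$, which is negligible. By Lemma 3.1(b),
$$Q_n(\widehat\xi,\omega)=Q_{n-H}(\xi_0,\omega)+R_n(\omega)+\mathrm{negl},\qquad R_n(\omega)=\sum_{t=n-H+1}^nD_t(\widehat\xi,\omega).\tag{13}$$

By (3), (9) and Proposition 2.1(c),
$$X_t(\xi_0,\omega)=\log E_t+v_t'\delta(\omega)+e_t(\omega).\tag{14}$$
In the regular case $e_t$ is negligible in $t$. In the exceptional case $a_t$ and $b_t-1/\theta_0(1)$ decay geometrically, so $e_t$ decays geometrically and $v_t=o(t)$. In both cases the series
$$\Psi(\omega)=\sum_{t\ge1}\Big\{D_t(\xi_0,\omega)-h\big(\log E_t+v_t'\delta(\omega)\big)\Big\}$$
converges uniformly on $\Theta$, so $\Psi$ is continuous. Uniformly on $\Theta$, as $k\to\infty$,
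$$Q_k(\xi_0,\omega)=\sum_{t\le k}h(\log E_t)+L_k(\delta(\omega))+\Psi(\omega)+o(1),\tag{15}$$
where
$$L_k(\delta)=\sum_{t\le k}\big\{(E_t-1)v_t'\delta+E_th(v_t'\delta)\big\}.$$

*Step 2: quadratic expansion.* Put $\tilde v_t=V_n^{-1/2}v_t$ and $Z_n=\sum_{t\le n-H}(E_t-1)\tilde v_t$. Given $\mathscr F_0$, the $\tilde v_t$ are constants with $|\tilde v_t|\le\kappa_n$ and $\sum_{t\le n}\tilde v_t\tilde v_t'=\mathrm{Id}$. For constants $\lambda_t$, Bernstein's inequality (Vershynin, 2018, Theorem 2.8.2) states that
$$P\Big(\Big|\sum\lambda_t(E_t-1)\Big|>x\Big)\le2\exp\Big\{-c\min\Big(\frac{x^2}{\sum\lambda_t^2},\frac x{\max|\lambda_t|}\Big)\Big\}.$$
Apply it to the entries of $\tilde v_t$ and of $\tilde v_t\tilde v_t'$. Since $\kappa_n^2\log n\to0$, the Borel–Cantelli lemma gives, almost surely,
$$Z_n=O(\sqrt{\log n}),\qquad \sum_{t\le n-H}E_t\tilde v_t\tilde v_t'\to\mathrm{Id}.$$
As $h(x)\sim x^2/2$ at zero, for every fixed $R$ we obtain, uniformly in $|y|\le R\sqrt{\log n}$,
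$$L_{n-H}(V_n^{-1/2}y)=y'Z_n+\big(\tfrac12+o(1)\big)|y|^2.\tag{16}$$

By Lindeberg's theorem, $Z_n\xrightarrow{d}\mathcal N(0,\mathrm{Id})$ conditionally on $\mathscr F_{t_0}$, for every fixed $t_0$. Since $P(S\ne\varepsilon^{t_0}s_{t_0})\to0$ as $t_0\to\infty$, the limit is independent of $S$.

*Step 3: rate.* Write $\widehat\delta=\delta(\widehat\omega)$. The inequality $Q_n(\widehat\gamma)\le Q_n(\gamma_0)$, together with (13) and (15), gives
$$L_{n-H}(\widehat\delta)+R_n(\widehat\omega)\le\sum_{t=n-H+1}^nh(\log E_t)+O(1).\tag{17}$$
The right side is $O(\log n)$ almost surely, and it is also $O_P(1)$. By Lemma 4.2 and (9), $R_n(\widehat\omega)\ge-o(1)$.

For large $R$, depending on the path, the function in (16) is eventually at least $\frac14R^2\log n$ on the sphere $|y|=R\sqrt{\log n}$. It is convex and vanishes at 0, so this bound also holds outside the sphere. Hence $V_n^{1/2}\widehat\delta=O(\sqrt{\log n})$ almost surely.

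If $V_{n_0}$ is invertible, then $\operatorname{tr}(V_n^{-1}V_{n_0})\le n_0\kappa_n^2$, so $V_n^{-1}=O(\kappa_n^2)$. Consequently
$$\widehat\delta\to0\quad\text{and}\quad\max_{t\le n}|v_t'\widehat\delta|\to0\quad\text{almost surely}.\tag{18}$$
Inserting (16) in (17) now shows that $V_n^{1/2}\widehat\delta=O_P(1)$ and $R_n(\widehat\omega)=O_P(1)$.

*Step 4: limit law.* Let $\bar\delta=-V_n^{-1/2}Z_n$, which also satisfies (18). Put $\varpi_n=(|\widehat\delta|+|\bar\delta|)^{1/2}+1/n$. The map $\delta(\cdot)$ is affine and onto, and $\omega_0$ is interior. So for large $n$ there is $\omega_n\in\Theta$ with $\varpi_n\delta(\omega_n)=\bar\delta-(1-\varpi_n)\widehat\delta$. The point
$$\bar\omega=(1-\varpi_n)\widehat\omega+\varpi_n\omega_n\in\Theta$$
satisfies $\delta(\bar\omega)=\bar\delta$ and $\bar\omega-\widehat\omega\to0$. Hence $\Psi(\bar\omega)-\Psi(\widehat\omega)\to0$.

For $n-H<t\le n$, (9) and (i) give
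$$X_t(\widehat\xi,\bar\omega)-X_t(\widehat\gamma)=v_t'(\bar\delta-\widehat\delta)+o(1)\to0.$$
Since $R_n(\widehat\omega)=O_P(1)$, it follows that $R_n(\bar\omega)-R_n(\widehat\omega)=o_P(1)$. The inequality $Q_n(\widehat\gamma)\le Q_n(\widehat\xi,\bar\omega)$ therefore yields $L_{n-H}(\widehat\delta)\le L_{n-H}(\bar\delta)+o_P(1)$. By (16), $|V_n^{1/2}\widehat\delta+Z_n|^2=o_P(1)$, which proves (ii).

**(iii)** Let $t=n-K+1$, and evaluate the $\Delta_j$ at $\widehat\xi$. By Lemma 4.3, $X_t(\widehat\gamma)$ is negligible. By (14) and (18), $X_t(\xi_0,\widehat\omega)=\log E_t+o(1)$. Subtract these two relations using (9), and apply (12) with $j=k=K$, where its error terms are negligible. Since $s_ts_{t-K}=\varepsilon^K$, we get
$$\varepsilon^K|z_{n-2K+1}|\,\Delta_K=\log E_t+o(1).$$
For $j<K$, the quantity $|z_{n-2K+1}\Delta_j|\le M_{n-2j}|\Delta_j|$ is negligible. By Lemma 4.1(b) and the inverse function theorem,
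$$\widehat\xi-\xi_0=I^{-1}\Delta_K\,\zeta+O\Big(\max_{j<K}|\Delta_j|+\Delta_K^2\Big).$$
This proves the expansion. Finally, $H\ge K$, so $E_t$ is independent of $Z_n$. ∎

**Corollary 4.1.** *Suppose there are no covariates, (A1) and (A2) hold, $a_1\ne0$, and $\theta_0$ has no zeros in the closed unit disk. Then (A3) holds. In the regular case,*
$$n^{1/2-d_0}(\widehat\alpha-\alpha_0)\xrightarrow{d}\mathcal N\big(0,\ (1-2d_0)\Gamma(1-d_0)^2\theta_0(1)^2\chi\big),\qquad \sqrt n(\widehat\nu-\nu_0)\xrightarrow{d}\mathcal N(0,\nu_0^2\chi),$$
*where $\chi=(1-d_0)^2/d_0^2$ if $a_1>0$, and $\chi=1$ if $a_1<0$.*

*Proof.* In the exceptional case $V_n=n$. In the regular case, the coefficients of $1/\theta_0$ decay geometrically, so $b_t\sim b\,t^{-d_0}$ with $b^{-1}=\Gamma(1-d_0)\theta_0(1)$. With $U_n=\operatorname{diag}(bn^{1/2-d_0},n^{1/2})$,
$$U_n^{-1}V_nU_n^{-1}\to W=\begin{pmatrix}(1-2d_0)^{-1}&\iota\\ \iota&1\end{pmatrix},\qquad \iota=\frac{\mathbf 1\{a_1>0\}}{1-d_0}.$$
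Its determinant is $1/\{(1-2d_0)\chi\}>0$. Thus $\kappa_n^2=O(n^{-1}+n^{2d_0-1})$, and Theorem 4.1(ii) gives $U_n\widehat\delta\xrightarrow{d}\mathcal N(0,W^{-1})$, independently of $S$. Invert $W$ and apply the delta method to $\log\widehat\nu$. ∎

**Remark 4.1.** By part (i), $\sqrt n(\widehat\xi-\xi_0)\to0$. So, in our setting, the nonsingular normal limit asserted by Pumi et al. (2019) does not hold for the maximizer of the partial likelihood. This includes the parameter values of their simulations. There $\phi_1=0.2$, $\theta_1=-0.3$ and $d\in\{0,0.15,0.3,0.45\}$, so $a_1=d-0.1\neq0$ and $I=43/300$.

The failure to separate $\alpha$ from $\nu$ in the exceptional case is shared by every estimator.

**Theorem 4.2.** *Assume (A1)–(A3), with $\gamma_0$ exceptional. There are points $\gamma_1$ arbitrarily close to $\gamma_0$ such that no estimator of $\alpha$, and no estimator of $\nu$, is consistent at both $\gamma_0$ and $\gamma_1$.*

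*Proof.* Choose a sign $s$ with $P_{\gamma_0}(S=s)>0$. For small $c\ne0$, obtain $\gamma_1$ from $\gamma_0$ by adding $c$ to $\log\nu_0$ and $sc\,\theta_0(1)$ to $\alpha_0$. On $\{S=s\}$ we have $\delta(\omega_1)=0$. By (15), the likelihood ratio of $\gamma_1$ to $\gamma_0$ converges there to $e^{\Psi(\omega_0)-\Psi(\omega_1)}>0$.

The limit of the likelihood ratio is the density of the absolutely continuous part of $P_{\gamma_1}$ with respect to $P_{\gamma_0}$. So the two laws are not mutually singular. An estimator consistent at both points would converge almost surely along a subsequence to different limits under the two laws, making them singular. ∎

We now turn to the hypothesis $\mathcal H_0:d=d^*$, where $\Xi$ meets the hyperplane $d=d^*$. The choice $d^*=0$ tests βARMA against βARFIMA. Let $\tilde\gamma$ be the PMLE under $\mathcal H_0$ and $LR=2[\ell(\widehat\gamma)-\ell(\tilde\gamma)]$.

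**Theorem 4.3.** *Assume (A1) and (A2). If $d_0\ne d^*$, then $LR/\exp_k(n)\to\infty$ almost surely for every $k$. If $d_0=d^*$, (A3) holds and $I\ne0$, then*
$$LR\xrightarrow{d}2(E-1-\log E),$$
*where $E$ is standard exponential.*

*Proof.* Suppose $d_0\ne d^*$. If $LR$ were moderate along a subsequence, so would be $Q_n(\tilde\gamma)$. Lemma 4.2 would then give $\tilde\xi\to\xi_0$ along it, which is impossible.

Suppose $d_0=d^*$, and put $t=n-K+1$. Apply Lemma 4.3 to both estimators, and evaluate each of the two minima at the other's value of $\omega$. This gives
$$D_t(\xi_0,\tilde\omega)+\mathrm{negl}\le LR/2\le D_t(\xi_0,\widehat\omega)+\mathrm{negl}.$$
The proof of (18) used only $Q_n(\widehat\gamma)\le Q_n(\gamma_0)$, so it also applies to $\tilde\gamma$. By (9) and (14), both bounds equal $h(\log E_t)+o_P(1)$. ∎

**Remark 4.2.** This limit replaces the $\chi_1^2$ law given for this test by Theorem 4.2 of Pumi et al. (2019). It involves no nuisance parameters and also holds in the exceptional case. The test that uses the 5% critical value of $\chi^2_1$ has asymptotic size about 6.8%.

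## 5 Conclusion and final remarks

For the βARFIMA model with logit link and exogenous covariates, we obtained an asymptotic theory of the PMLE with no assumption on the sample paths. The estimator of $(d,\phi,\theta)$ converges at a tower rate at every identifiable nonzero value. Under (A3), we found the limit law for the estimable part of $(\alpha,\beta,\nu)$. When also $I\ne0$, we found the limit laws of $\widehat\xi$ and of the likelihood ratio statistic for $d$.

Other links and covariates with feedback from $y_t$ are not covered. Neither are the limit laws when $a_1=0$, or those of $\widehat\xi$ and $LR$ when $I=0$. We also give no bound on the time at which the paths begin their approach to the boundary of $(0,1)$. That time may be very long when $\nu$ is large, so the results do not rule out a useful Gaussian approximation for samples that stay away from 0 and 1. They show that such an approximation cannot be justified by letting $n\to\infty$ at a fixed parameter satisfying (A2).
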